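# On the Number of Transmission Layers in Equivariant Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a DeepSets network the elements of the input set interact only through transmission layers, which broadcast averages of features. Segol & Lipman (2020) proved that one such layer, if wide enough, makes the model universal. This leaves open what is gained by stacking many narrow ones.

We determine the order of this gain for sets of $n$ vectors in $\mathbb R^k$. (i) A network of any depth that transmits $m\le nk$ numbers in total can be approximated arbitrarily well with $r$ transmission layers carrying $O\big(m(nk/m)^{1/\lceil r/2\rceil}\big)$ numbers each. (ii) The exponent $1/\lceil r/2\rceil$ is optimal for every $r$, already for a network with $r+1$ scalar transmissions. Transmission layers therefore form a strict hierarchy, whose exponent improves only at every second layer and which collapses after logarithmically many layers. The collapse also applies to convex equilibrium aggregation and to contractive weight-tied networks of infinite depth.

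Our main tool is a rounding theorem that lets a continuous network make nearly discrete decisions. On every input where the rounding fails, the transmitted numbers already determine the desired output to the required accuracy.

## 1 Introduction

A permutation equivariant network receives a set $X=(x_1,\dots,x_n)^T\in K=[0,1]^{n\times k}$ and returns a vector in $\mathbb R^l$ for each element. In DeepSets (Zaheer et al., 2017), as in PointNet (Qi et al., 2017), most of the computation acts on each element separately. DeepSets exchanges information only through maps $X\mapsto\frac1n\mathbf 1\mathbf 1^TXB$, which Segol & Lipman (2020) call *transmission layers*. Such a layer broadcasts $\operatorname{rank}B$ real numbers, and we call this its *rank*. The *total rank* of a network is the sum of the ranks of its transmission layers.

Segol & Lipman showed that a single transmission layer of rank $\binom{n+k}{k}$ gives equivariant universality. They also observed that much narrower networks do well in experiments. The rank needed by a single layer is now known up to a constant factor. Rank $2nk+1$ suffices (Amir et al., 2023; Dym & Gortler, 2025), while $n$ is necessary for $k=1$ (Wagstaff et al., 2022) and $k(n-1)$ is necessary in general (Syed et al., 2026). These results concern the hardest continuous function. They do not address the question that matters for narrow models: if a function is computed by many thin transmission layers, what rank do a few layers need?

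A different line of work bounds the precision of the transmitted numbers and applies communication complexity (Sanford et al., 2024; Bhattacharyya, 2026). In that setting, pointer chasing shows that losing one round costs nearly linear communication, for any fixed number of rounds (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993). Classical lower bounds for real messages assume smoothness and exact computation (Abelson, 1980). Neither approach covers uniform approximation with real features, which is the setting of the universality theorems.

In this setting the answer turns out to be different.

**Theorem 1.** *Let $r\ge1$ and $s=\lceil r/2\rceil$.*

*(i) Let $H$ be a DeepSets network of any depth and width, with a continuous activation and total rank at most $m$, where $1\le m\le nk$. Then $H$ is a uniform limit on $K$ of ReLU DeepSets networks with at most $r$ transmission layers, each of rank at most*
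$$W=18\,m\Big(\frac{nk}{m}\Big)^{1/s}.$$
*These networks have width at most $2(k+rW)+l$.*

*(ii) For $n\ge r+1$ there is a ReLU DeepSets network $H:K\to[0,1]^n$, with $r+1$ transmission layers of rank one and width at most $2k+2r+3$, that has the following property. If a DeepSets network with a continuous activation and at most $r$ transmission layers of rank at most $W$ is within $1/3$ of $H$ on $K$, then*
$$2rW+1>\Big(k\Big\lfloor\frac n{r+1}\Big\rfloor\Big)^{1/s}.$$

For fixed $r$, the worst-case factor by which the rank must grow is thus $\Theta\big((nk)^{1/\lceil r/2\rceil}\big)$. It has order $nk$ for one or two layers, $\sqrt{nk}$ for three or four, $\sqrt[3]{nk}$ for five or six, and so on. Part (ii) places no restriction on the weights or on the size of the element-wise computations. Letting $r$ grow gives a normal form for all DeepSets networks.

**Corollary 1.** *A DeepSets network of total rank $1\le m\le nk$ is a uniform limit of networks with at most $2\log_2(nk/m)+1$ transmission layers of rank at most $36m$.*

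*Moreover, fix $k$ and let $\log n\le\Lambda\le n$. If each layer may have rank $\Lambda$ times the total rank of the target, then the number of transmission layers needed to approximate all DeepSets networks is $\Theta(\log n/\log\Lambda)$ as $n\to\infty$.*

The closest antecedent of the upper bound is due to Krieg et al. (2024). They recover a vector in $\mathbb R^d$ from about $\log_2d$ adaptive continuous measurements, by using bisection to find a family of small disjoint cells that contains it. Ullrich (2026) showed that logarithmically many measurements are necessary. We borrow the search for a family of cells. However, bisection branches discontinuously, and a network cannot. By the Borsuk–Ulam theorem, a continuous procedure needs $d$ numbers to recover the vector.

We get around this obstruction by recovering only the vector $p(X)$ of values that the target network transmits. The tool is the following theorem, whose terms are defined in Section 2. Informally, a *transcript* lists the values transmitted so far, and it *settles* $X$ if it determines $p(X)$ up to $\epsilon$.

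**Theorem 2.** *Let $p:K\to[0,1]^m$ be checkable, let $\epsilon>0$, and let $D$ be a positive integer. Let $\tau$ be a transcript, $U$ a finite set, and $\mu:K\to[0,1]^U$ a continuous function of $\tau$. Then $\tau$ has an extension $\tau^+$ by one round of dimension $2D$, and there is a continuous function $\pi:K\to[0,1]^U$ of $\tau^+$, such that for every $X\in K$:*

*(a) $\pi_u(X)=\mu_u(X)$ whenever $\mu_u(X)\in\{0,1\}$.*

*(b) If $\mu(X)$ has at most $D$ nonzero entries, then either $\tau^+$ settles $X$, or at most $2m$ entries of $\pi(X)$ lie in $(0,1)$.*

Section 3 proves Theorem 2. Section 4 proves Theorem 1, extends it to other forms of aggregation, and shows that the collapse fails for exact representation.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the maximum norm and $[y]_0^1=\min\{1,\max\{0,y\}\}$. A vector is *$D$-sparse* if it has at most $D$ nonzero entries. This is a closed condition.

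**Transcripts.** A *transcript* with $r$ rounds is a map $\tau=(\tau_1,\dots,\tau_r)$ on $K$ of the form
$$\tau_t(X)=\sum_{i=1}^n\phi_t\big(x_i,\tau_1(X),\dots,\tau_{t-1}(X)\big)\in\mathbb R^{d_t},\tag{1}$$
where each $\phi_t$ is continuous. We call $d_t$ the *dimension* of round $t$.

A continuous function on $K$ is *known* from $\tau$ if it is constant on the fibers of $\tau$. By compactness it is then a continuous function of $\tau(X)$. By Tietze's theorem this function extends from $\tau(K)$ to the whole Euclidean space, and a cube-valued function has a cube-valued extension. Known functions may therefore be used as arguments in later rounds.

Given a continuous map $p$ on $K$ and $\epsilon>0$, we say that $\tau$ *settles* $X$ if $\|p(X')-p(X)\|\le\epsilon$ for all $X'$ with $\tau(X')=\tau(X)$. A settled input stays settled when rounds are added.

**Averaging over nearby fibers.** For every $\rho>0$ there is a known function $\hat p$ with
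$$\hat p(X)\in\operatorname{conv}\{p(X'):\|\tau(X')-\tau(X)\|<\rho\}\qquad\text{for all }X\in K.\tag{2}$$
This is the usual approximate selection (Cellina, 1969). Cover $\tau(K)$ by finitely many open $\rho$-balls with centers $\tau(X_j)$, take a subordinate partition of unity $(\chi_j)$, and set $\hat p=\sum_j\chi_j(\tau)p(X_j)$. If $\tau$ settles every input, compactness gives $\|\hat p-p\|\le2\epsilon$ on $K$ for sufficiently small $\rho$.

**Shifted grids.** The following construction goes back to Kolmogorov (1957) and Ostrand (1965), as does the idea of naming a cell by a single scalar.

**Lemma 1.** *Let $U$ be finite, $d\ge1$ and $\eta>0$. For each $u\in U$ there are a finite family $\mathcal C_u$ of pairwise disjoint closed boxes ("cells") in $[0,1]^d$ of diameter at most $\eta$, and a continuous $\beta_u:[0,1]^d\to[0,1]$ equal to $1$ outside these cells, such that at every point at most $d$ of the $\beta_u$ are nonzero. In particular, every point lies in a cell of $\mathcal C_u$ for all but at most $d$ indices $u$.*

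*Proof.* Choose pairwise disjoint nonempty finite sets $P_u\subset(0,1)$, each cutting $[0,1]$ into intervals of length at most $\eta$. Take $\kappa>0$ so small that the $2\kappa$-neighborhoods of all these points are disjoint and lie in $(0,1)$. The cells of $\mathcal C_u$ are the products of components of $\{y\in[0,1]:\operatorname{dist}(y,P_u)\ge\kappa\}$. Set
$$\beta_u(y)=\max_{a\in[d]}\big[2-\operatorname{dist}(y_a,P_u)/\kappa\big]_0^1.$$
Each coordinate of $y$ makes at most one $\beta_u$ nonzero. ∎

**Checkable statistics.** The only property of the target that we use is that one round can test a guess of its value.

**Definition 1.** A continuous permutation invariant map $p:K\to[0,1]^m$ is *checkable* if there is a continuous $\phi:[0,1]^k\times[0,1]^m\to\mathbb R^m$ such that $\Phi(X,g)=\sum_i\phi(x_i,g)$ satisfies
$$g\ne p(X)\quad\Longrightarrow\quad g\notin\operatorname{conv}\{p(X'):\Phi(X',g)=\Phi(X,g)\}.$$

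**Lemma 2.** *Every transcript $p$ with values in $[0,1]^m$ is checkable.*

*Proof.* Split the rounds into $m$ scalar rounds, and put $\Phi_t(X,g)=\sum_i\phi_t(x_i,g_1,\dots,g_{t-1})$. Let $j$ be the first index with $g_j\ne p_j(X)$, and suppose $\Phi(X',g)=\Phi(X,g)$. Induction on $t\le j$ gives
$$p_t(X')=\Phi_t(X',g)=\Phi_t(X,g)=p_t(X).$$
The convex hull therefore lies in the hyperplane $\{y:y_j=p_j(X)\}$, which does not contain $g$. ∎

## 3 Rounding with a single transmission

To round $\mu_u$ one compares it with a threshold, and a continuous map must return an intermediate value when the two are close. Our thresholds will encode an estimate $\hat p$ of $p$. If many comparisons are close, then many entries of $\mu$ encode $\hat p$ as well.

Only a few vectors can each be encoded by many entries. These vectors can be read off $\mu$ in advance, and one round tests all of them as guesses for $p$. The estimate $\hat p$ is formed after the tests, so it stays away from the refuted guesses. Hence many close comparisons can occur only when a guess is correct.

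We need two lemmas. The first is a robust form of Definition 1.

**Lemma 3.** *Let $p$ be checkable and $\epsilon>0$. There is $\alpha>0$ such that, for all $X\in K$ and $g\in[0,1]^m$, if $g$ is within $\alpha$ of*
$$\operatorname{conv}\{p(X'):\|\Phi(X',g)-\Phi(X,g)\|\le\alpha\},$$
*then $\|g-p(X)\|\le\epsilon/2$.*

*Proof.* Otherwise take counterexamples with $\alpha\to0$. By Carathéodory's theorem, each involves a convex combination of $m+1$ points $p(X'_j)$. Pass to a subsequence along which $X$, $g$, the $X'_j$ and the coefficients converge. In the limit, $\|g-p(X)\|\ge\epsilon/2$, while $g$ is a convex combination of points $p(X'_j)$ with $\Phi(X'_j,g)=\Phi(X,g)$. This contradicts Definition 1. ∎

The second lemma compresses the outcomes of many tests when the guesses form few clusters.

**Lemma 4.** *Let $\mathcal Z\subset\mathbb R^{U\times m}$ consist of the matrices that have at most $D$ nonzero rows, all lying on at most $D/(m+1)$ lines through the origin. There are a linear map $S:\mathbb R^{U\times m}\to\mathbb R^{2D}$ and $C>0$ such that*
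$$\|z\|\le C\operatorname{dist}(z,\mathcal Z)\qquad\text{for all }z\in\ker S.$$

*Proof.* The set $\mathcal Z$ is a semialgebraic cone. It is closed because the space of lines is compact. Up to finitely many choices, an element is specified by its lines and by one scalar for each nonzero row. Hence
$$\dim\mathcal Z\le D+(m-1)\frac D{m+1}<2D.$$
For fixed $z\ne0$, the equation $Sz=0$ imposes $2D$ independent linear conditions on $S$. So the set of pairs $(z,S)$ with $z\in\mathcal Z\setminus\{0\}$ and $Sz=0$ has smaller dimension than the space of all $S$. Choose $S$ outside its projection. Then $\operatorname{dist}(\cdot,\mathcal Z)$ is positive on the unit sphere of $\ker S$, and compactness and homogeneity give $C$. ∎

*Proof of Theorem 2.* Take $\alpha$ from Lemma 3 and $S,C$ from Lemma 4. Then choose $0<\eta\le\alpha$ such that, for all $X\in K$,
$$\|g-g'\|\le6\eta\quad\Longrightarrow\quad\|\Phi(X,g)-\Phi(X,g')\|\le\frac{\alpha}{4C}.\tag{3}$$

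*The guesses.* Apply Lemma 1 to $[0,1]^m$ with index set $U$ and mesh $\eta$. For each $u$, choose a continuous $a_u:[0,1]^m\to[\frac13,\frac23]$ that takes distinct constant values on the cells of $\mathcal C_u$. Take $0<\kappa<\frac13$ so small that, for each $u$, the intervals $[a_u(Q),a_u(Q)+\kappa]$ with $Q\in\mathcal C_u$ are disjoint. Let $\gamma_u:[0,1]\to[0,1]^m$ be continuous and map each such interval to a point of its cell $Q$. Then
$$y\in\bigcup\mathcal C_u\ \text{ and }\ 0\le t-a_u(y)\le\kappa\quad\Longrightarrow\quad\|\gamma_u(t)-y\|\le\eta.\tag{4}$$
The *guess* of index $u$ is $g_u=\gamma_u(\mu_u)$.

*The new round.* We define two conditions on $\mu\in[0,1]^U$. In both, $v=u$ is allowed.

- The index $u$ is *popular* if $\mu_u\ge\frac13$ and at least $m+1$ indices $v$ satisfy $\mu_v\ge\frac13$ and $\|g_v-g_u\|\le2\eta$.
- The index $u$ is *admissible* if $\mu_u>0$ and at least $m+1$ indices $v$ satisfy $\mu_v>0$ and $\|g_v-g_u\|<3\eta$.

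The first condition is closed and implies the second, which is open. By Urysohn's lemma there is a continuous function $w_u$ of $\mu$, with values in $[0,1]$, that equals $1$ when $u$ is popular and $0$ when $u$ is not admissible. Define $\tau^+$ by appending the round
$$S\big((w_u\Phi(X,g_u))_{u\in U}\big)=\sum_{i=1}^nS\big((w_u\phi(x_i,g_u))_{u\in U}\big)\in\mathbb R^{2D}.$$
It has the form (1), because $w_u$ and $g_u$ are known from $\tau$.

*The round tests every popular guess.* Suppose that $\mu(X)$ is $D$-sparse and $\tau^+(X')=\tau^+(X)$. The two inputs have the same guesses and weights, so the matrix $z$ with rows
$$z_u=w_u\big(\Phi(X',g_u)-\Phi(X,g_u)\big)$$
lies in $\ker S$.

Among the guesses of admissible indices, choose a maximal collection with pairwise distances at least $6\eta$, and call its members centers. The open $3\eta$-balls around the centers are disjoint, and each contains the guesses of at least $m+1$ indices in the support of $\mu$. Hence there are at most $D/(m+1)$ centers.

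Every admissible guess is within $6\eta$ of a center. Replacing it by such a center in the formula for $z_u$ produces an element of $\mathcal Z$. By (3), $\operatorname{dist}(z,\mathcal Z)\le\alpha/(2C)$, so Lemma 4 gives $\|z\|\le\alpha/2$. In particular, $\|\Phi(X',g_u)-\Phi(X,g_u)\|\le\alpha/2$ for every popular $u$.

Sparsity and popularity are closed conditions, and $K\times K$ is compact. Therefore there is $\rho>0$ such that, whenever $\mu(X)$ is $D$-sparse and $u$ is popular at $X$,
$$\|\tau^+(X')-\tau^+(X)\|<\rho\quad\Longrightarrow\quad\|\Phi(X',g_u(X))-\Phi(X,g_u(X))\|\le\alpha.\tag{5}$$

*The rounding.* Take $\hat p$ as in (2), for $\tau^+$ and this $\rho$, and set
$$\pi_u=\Big[\frac{\mu_u-a_u(\hat p)}{\kappa}\Big]_0^1.$$
This function is known from $\tau^+$. It satisfies (a) because $a_u\in[\frac13,\frac23]$ and $\kappa<\frac13$.

For (b), suppose that $\mu(X)$ is $D$-sparse and at least $2m+1$ entries of $\pi(X)$ lie in $(0,1)$. Each of these indices satisfies $0<\mu_u-a_u(\hat p)<\kappa$, and hence $\mu_u\ge\frac13$. By Lemma 1, $\hat p(X)$ lies in a cell of $\mathcal C_u$ for at least $m+1$ of them. By (4), the guesses of these $m+1$ indices are within $\eta$ of $\hat p(X)$. They are therefore all popular.

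Fix one such index $u$. By (2) and (5), $\hat p(X)$ lies in the convex hull of Lemma 3 for $g=g_u$. Since $\|g_u-\hat p(X)\|\le\eta\le\alpha$, that lemma gives $\|g_u-p(X)\|\le\epsilon/2$.

The values $\mu$, $\hat p$ and $g_u$ depend only on $\tau^+(X)$. The same argument thus gives $\|g_u-p(X')\|\le\epsilon/2$ for every $X'$ in the fiber of $X$. Hence $\tau^+$ settles $X$. ∎

## 4 The transmission hierarchy of set equivariant networks

A DeepSets network is a map $F=L_d\circ\nu\circ\cdots\circ\nu\circ L_1$, where $\nu$ is a continuous entry-wise activation and
$$L_t(X)=XA_t+\tfrac1n\mathbf 1\mathbf 1^TXB_t+\mathbf 1c_t^T.$$
Its transmission layers are those with $B_t\ne0$, and its width is the largest number of features per element. We compare networks with maps of the form
$$F(X)_i=\psi(x_i,\tau(X)),\tag{6}$$
where $\psi$ is continuous and $\tau$ is a transcript.

**Lemma 5.** *A network whose transmission layers have ranks $d_1,\dots,d_r$ has the form (6), with rounds of these dimensions. Conversely, a map (6) with $r$ rounds of dimension at most $W$ is a uniform limit on $K$ of ReLU networks with at most $r$ transmission layers of rank at most $W$, and width at most $2(k+rW)+l$.*

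*Proof.* For the first claim, factor each $B_t$ through a space of dimension $\operatorname{rank}B_t$ and record the average in that space. By induction, row $i$ of each layer is a continuous function of $x_i$ and the averages recorded so far. This function does not depend on $i$.

For the converse, implement round $t$ by the element-wise map
$$(x,\tau_{<t})\mapsto\big(x,\tau_{<t},n\phi_t(x,\tau_{<t})\big),$$
followed by the linear layer that averages the last block. Finish by applying $\psi$ to each element.

A continuous map from a cube in $\mathbb R^a$ to $\mathbb R^b$ is a uniform limit of ReLU MLPs of width $a+b$ (Hanin & Sellke, 2017, Theorem 1). Apply this to each element-wise map, on a cube containing a neighborhood of its possible inputs. The compositions converge by uniform continuity. Merging each averaging layer with the adjacent affine maps does not increase its rank. ∎

### 4.1 The upper bound

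**Proposition 1.** *Let $p:K\to[0,1]^m$ be checkable, with $1\le m\le nk$. For all $s\ge1$ and $\epsilon>0$ there is a transcript with $2s-1$ rounds, each of dimension at most $18m(nk/m)^{1/s}$, that settles every input.*

*Proof.* Put
$$N=nk,\qquad c=2m+1,\qquad q=\big\lceil2(N/c)^{1/s}\big\rceil,\qquad D=cq.$$
Since $c\le3m$ and $m\le N$, we have $D\le2c^{1-1/s}N^{1/s}+c\le9m(N/m)^{1/s}$. Every round will have dimension at most $2D$.

*A forest of grids.* Take $c$ complete $q$-ary trees of height $s$. Let $U_j$ be the set of nodes at depth $j$, and write $\bar u$ for the parent of $u$. Choose $\delta>0$ such that $\|X-X'\|\le\delta$ implies $\|p(X)-p(X')\|\le\epsilon$. Apply Lemma 1 to $[0,1]^k$ with mesh $\delta$ and index set $U_s$.

For a leaf $u$, let $\theta_u$ be a continuous function equal to $(n+1)^t$ on the $t$-th cell of $\mathcal C_u$. Define
$$b_u(X)=\sum_i\beta_u(x_i),\qquad\Theta_u(X)=\sum_i\theta_u(x_i).$$
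If $b_u(X)<1$, then every element lies in a cell of $\mathcal C_u$, and the digits of $\Theta_u(X)$ in base $n+1$ count the elements in each cell. Two inputs with the same counts are $\delta$-close after a permutation. Since $p$ is invariant,
$$b_u(X)=b_u(X')<1\ \text{ and }\ \Theta_u(X)=\Theta_u(X')\quad\Longrightarrow\quad\|p(X)-p(X')\|\le\epsilon.\tag{7}$$

For an internal node $v$, let $b_v$ be the sum of $b_u$ over the leaves below $v$. We call $b_v$ the *load* of $v$. By Lemma 1, the loads of the roots add up to at most $N$. We will search for a leaf of load less than $1$.

*The invariant.* Put $T_j=(2/q)^jN/c$. For $j=0,\dots,s-1$ we construct a transcript with $2j$ rounds and known weights $\lambda:K\to[0,1]^{U_j}$ such that every unsettled input satisfies:

$(*_j)$ $\lambda$ is $c$-sparse, and some node $v\in U_j$ has $\lambda_v=1$ and $b_v\le T_j$.

For $j=0$, give all $c$ roots weight $1$.

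*Reading the children.* Suppose that for each $u\in U_{j+1}$ we have a function $y_u(X)$ that is a sum of one continuous function over the elements, such as $b_u$ or $\Theta_u$. Fix distinct real numbers $\zeta_u$. The $D$ quantities
$$\sum_{u\in U_{j+1}}\zeta_u^{\,t}\,\lambda_{\bar u}\,y_u(X),\qquad t=0,\dots,D-1,\tag{8}$$
form one round. When $\lambda$ is $c$-sparse, at most $D$ indices have $\lambda_{\bar u}\ne0$, and the earlier transcript determines which ones. Since Vandermonde matrices are invertible, the extended transcript then determines every product $\lambda_{\bar u}y_u(X)$.

*From $j$ to $j+1$ in two rounds.* First transmit (8) for the loads $b_u$. Let $K'\subset K$ be the closed set on which $\lambda$ is $c$-sparse. On $K'$, the functions
$$\mu_u=\Big[\,2\lambda_{\bar u}-\frac q{T_j}\,\lambda_{\bar u}b_u\Big]_0^1,\qquad u\in U_{j+1},$$
are continuous and constant on the fibers of the extended transcript. They are therefore continuous functions of the transcript on the compact image of $K'$. Extend them by Tietze's theorem to a known map $\mu:K\to[0,1]^{U_{j+1}}$.

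On an input satisfying $(*_j)$, this map has three properties:

- It is $D$-sparse.
- Some entry equals $1$, because the node $v$ has a child of load at most $T_j/q$.
- If $\mu_u>0$, then $b_u<2T_j/q=T_{j+1}$.

For the second round apply Theorem 2 to $\mu$, obtaining $\pi$. Order $U_{j+1}$ arbitrarily and define the new weights by
$$\sigma_u=\pi_u\prod_{u'<u}(1-\pi_{u'}),\qquad\lambda'_u=\min\{1,c\,\sigma_u\}.$$

Let $X$ be an input that is still unsettled. It was unsettled before, so it satisfies $(*_j)$. By Theorem 2, some entry of $\pi$ equals $1$ and at most $2m$ entries lie in $(0,1)$. All $\sigma_u$ after the first index with $\pi_u=1$ vanish, so $\sigma$ and $\lambda'$ are $c$-sparse. Also
$$\sum_u\sigma_u=1-\prod_u(1-\pi_u)=1,$$
so some $u$ has $\sigma_u\ge1/c$ and $\lambda'_u=1$. For this node $\pi_u>0$. Hence $\mu_u>0$ by Theorem 2(a), and $b_u<T_{j+1}$. This proves $(*_{j+1})$.

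*The last round.* At $j=s-1$, transmit (8) for both $b_u$ and $\Theta_u$. An input $X$ that was not yet settled has a leaf $u$ with $\lambda_{\bar u}=1$ and
$$b_u(X)\le\frac{T_{s-1}}q=\frac{2^{s-1}N}{c\,q^s}\le\frac12.$$
Every input with the same final transcript has the same $b_u$ and $\Theta_u$. By (7), $X$ is now settled. ∎

*Proof of Theorem 1(i).* By Lemma 5, $H(X)_i=\psi(x_i,p(X))$ for a transcript $p$ of total dimension $m$, after padding with zeros. An affine rescaling, absorbed into the $\phi_t$ and $\psi$, puts its values in $[0,1]^m$. By Lemma 2, $p$ is checkable.

Proposition 1 and (2) give a transcript with $2s-1\le r$ rounds of dimension at most $W$, and a known function $\hat p$ with $\|\hat p-p\|\le2\epsilon$. As $\epsilon\to0$, the maps $\psi(x_i,\hat p(X))$ converge uniformly to $H$. Now apply the converse part of Lemma 5. ∎

### 4.2 The lower bound

We use a continuous version of pointer chasing. Counting bits is replaced by the following notion of a large set of inputs.

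**Definition 2.** A compact set $Z\subset[0,1]^J$ *spans* $I\subset J$ if for every continuous $h:Z\to[0,1]^I$ there is $z\in Z$ with $h(z)=z_I$.

In the terminology of Holsztyński (1967), the projection $z\mapsto z_I$ is then a universal map. We use four elementary facts.

- The cube spans $J$, by Brouwer's theorem.
- If $Z$ spans $I$, it spans every subset of $I$: pad $h$ with constants.
- If $Z$ spans $I$, it projects onto $[0,1]^I$: take $h$ constant.
- If a product $\prod_jY_j$ spans $\bigsqcup_jI_j$, where $I_j$ consists of coordinates of $Y_j$, then each subproduct spans the corresponding union: compose $h$ with the projection.

The next lemma adapts a standard covering argument for Urysohn width (Gromov, 1988; Balitskiy & Berdnikov, 2022).

**Lemma 6.** *If $Z$ spans $I_0\sqcup\dots\sqcup I_d$ and $\sigma:Z\to\mathbb R^d$ is continuous, then some fiber of $\sigma$ spans some $I_e$.*

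*Proof.* Suppose not. We may assume $d\ge1$ and $\sigma(Z)\subset[0,1]^d$. For every $y\in[0,1]^d$ and every $e$, there is a continuous $h:\sigma^{-1}(y)\to[0,1]^{I_e}$ with $h(z)\ne z_{I_e}$ everywhere. Extend it to $Z$ by Tietze's theorem. By compactness, the inequality persists on the preimage of a neighborhood of $y$. Taking Lebesgue numbers, we find $\eta>0$ such that, for every $e$, such a map exists on the preimage of any set of diameter at most $\eta$.

Lemma 1 gives families $\mathcal C_0,\dots,\mathcal C_d$ of mesh $\eta$ that together cover $[0,1]^d$. The preimages of the cells of $\mathcal C_e$ are finitely many disjoint closed sets. Combine their maps and extend the result to a continuous $h_e:Z\to[0,1]^{I_e}$. Every $z\in Z$ then has $h_e(z)\ne z_{I_e}$ for some $e$. The map $(h_0,\dots,h_d)$ contradicts the hypothesis. ∎

*Proof of Theorem 1(ii).* Put $M=k\lfloor n/(r+1)\rfloor$.

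*The target.* As in Syed et al. (2026), we label elements by their location. Fix disjoint closed cubes $Q_1,\dots,Q_n\subset[0,1]^k$ and consider inputs with $x_i\in Q_i$. Form $r+1$ groups of $\lfloor n/(r+1)\rfloor$ elements, and hold any leftover elements fixed. The coordinates of group $j$, rescaled to $[0,1]$, form a *table* $f_j\in[0,1]^M$.

For $a\in[M]$ let $\xi_a=a/M$ and $\ell_a(y)=\max\{0,1-|My-a|\}$. Define pointers by
$$p_0=\xi_1,\qquad p_j=\sum_{a=1}^M\ell_a(p_{j-1})\,f_j(a),\qquad j=1,\dots,r+1.\tag{9}$$
Then $p_j\in[0,1]$, and $p_{j-1}=\xi_a$ implies $p_j=f_j(a)$.

Let $\chi_{j,a}$ be a continuous function on $[0,1]^k$ that equals the appropriate rescaled coordinate on the cube holding $f_j(a)$ and vanishes on the other cubes. With $\phi_j(x,y)=\sum_a\ell_a(y)\chi_{j,a}(x)$, the recursion $p_j=\sum_i\phi_j(x_i,p_{j-1})$ extends (9) to a transcript on $K$ with $r+1$ scalar rounds.

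By Lemma 5 there is a ReLU network of the stated dimensions whose outputs are all at distance less than $1/6$ from $p_{r+1}$. Let $H$ be this network with its outputs clipped to $[0,1]$. On the inputs under consideration, clipping does not increase the error.

*The goal.* Let $\tau$ be a transcript with $r$ rounds of dimension $W$. Put $E=2rW+1$ and suppose that $E^s\le M$. We will find two inputs with the same $\tau$ and the same $f_1$, one with $p_{r+1}=0$ and the other with $p_{r+1}=1$. A map (6) gives an element of the first group the same output on both inputs. The outputs of $H$ differ by more than $2/3$, so the error exceeds $1/3$. By Lemma 5 this proves (ii).

The *contribution* of group $j$ to round $t$ is its part of the sum (1). It is a continuous function of $f_j$ and $\tau_{<t}$.

*The invariant.* For every even $t\le r$ we construct fixed tables $f_1,\dots,f_t$, compact sets $Y_{t+1},\dots,Y_{r+1}\subset[0,1]^M$, and sets $I_{t+1},\dots,I_{r+1}\subset[M]$ of size $E^{s-t/2}$, such that:

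1. The rounds $\tau_1,\dots,\tau_t$ are constant as the remaining tables range over $Y_{t+1}\times\dots\times Y_{r+1}$.
2. This product spans $\bigsqcup_{j>t}I_j$.
3. We have $p_t=\xi_a$ for some $a\in I_{t+1}$.

For $t=0$, take $Y_j=[0,1]^M$ and $I_j=[E^s]$.

*From $t$ to $t+2\le r$.* We fix two rounds while losing only one factor of $E$.

The contribution of group $t+2$ to round $t+1$ is a continuous map $Y_{t+2}\to\mathbb R^W$. The set $Y_{t+2}$ spans $I_{t+2}$, which has at least $E\ge W+1$ members. By Lemma 6, some fiber $Y'\subset Y_{t+2}$ spans a single coordinate $b$. Thus $f_{t+2}(b)$ takes every value in $[0,1]$ on $Y'$. Since $Y_{t+1}$ spans $\{a\}$, we can fix $f_{t+1}\in Y_{t+1}$ with $f_{t+1}(a)=\xi_b$.

Now let $f_{t+2}$ range over $Y'$, and let the later tables range over
$$Z=Y_{t+3}\times\dots\times Y_{r+1}.$$
The value $\tau_{t+1}$ depends only on the point of $Z$, and not on the choice of $f_{t+2}\in Y'$. Hence the individual contributions of the groups $j\ge t+3$ to *both* rounds $t+1$ and $t+2$ define a continuous map on $Z$. It has at most $2rW=E-1$ coordinates.

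For $j\ge t+3$, split $I_j$ into equal parts $I_j^0,\dots,I_j^{E-1}$. By Lemma 6, some fiber $Z'$ of this map spans $\bigsqcup_{j\ge t+3}I_j^e$ for some $e$.

The fiber $Z'$ is a product. Indeed, the prescribed contributions to round $t+1$ determine $\tau_{t+1}$. Once that value is substituted, each equation defining $Z'$ involves only one table. Take the factors of $Z'$ as the new sets $Y_j$, and the $I_j^e$ as the new sets $I_j$.

Finally, pick $a'\in I_{t+3}^e$ and fix $f_{t+2}\in Y'$ with $f_{t+2}(b)=\xi_{a'}$. Then $p_{t+1}=\xi_b$ and $p_{t+2}=\xi_{a'}$. On $Z'$ the round $\tau_{t+1}$ is constant, and so is every contribution to $\tau_{t+2}$. This proves the invariant for $t+2$.

*The end.* If $r$ is even, use the invariant at $t=r$. The whole transcript is constant on $Y_{r+1}$, while $p_{r+1}=f_{r+1}(a)$ takes all values in $[0,1]$.

If $r$ is odd, use the invariant at $t=r-1$, where $|I_{r+1}|=E$. As above, the contribution of group $r+1$ to round $r$ has a fiber $Y'$ spanning a coordinate $b$. Fix $f_r\in Y_r$ with $f_r(a)=\xi_b$. The whole transcript is then constant on $Y'$, while $p_{r+1}=f_{r+1}(b)$ takes all values in $[0,1]$. ∎

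### 4.3 Consequences

*Proof of Corollary 1.* For the first claim, apply Theorem 1(i) with $s=\max\{1,\lceil\log_2(nk/m)\rceil\}$ and $r=2s-1$.

For the second claim, let $n$ be large. The choice $s=\lceil\log(nk)/\log(\Lambda/18)\rceil$ handles every target of total rank $m\le nk$. If $m>nk$, transmit $b_u$ and $\Theta_u$ for $nk+1$ grids in one round, of dimension at most $2m$. Some load is less than $1$, so (7) shows that this round settles every input.

Conversely, suppose that $r$ layers suffice. We may assume $1\le r\le\log n$. Theorem 1(ii), with $W=(r+1)\Lambda$, gives
$$\big(2r(r+1)\Lambda+1\big)^{\lceil r/2\rceil}>\lfloor n/(r+1)\rfloor.$$
Since $r\le\log n\le\Lambda$, this forces $r=\Omega(\log n/\log\Lambda)$. ∎

**Other forms of pooling.** Both proofs use only the form (6). They therefore cover linear attention and attention through inducing points (Lee et al., 2019), with numerators and denominators counted as transmitted values. A maximum is a uniform limit of log-sum-exp expressions, each requiring one sum. Hence the target in (i) and the approximating network in (ii) may also use max pooling, with each pooled channel counted as one transmitted value.

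**Implicit and infinitely deep models.** Proposition 1 needs only checkability, so its target need not have finitely many layers.

**Corollary 2.** *Theorem 1(i) holds for $H(X)_i=\psi(x_i,p(X))$, with $\psi$ continuous and $1\le m\le nk$, in each of the following cases.*

*(a) $p(X)$ minimizes $\sum_i\mathcal E(x_i,g)$ over $g\in[0,1]^m$, where $\mathcal E$ and $\nabla_g\mathcal E$ are continuous and the objective is strictly convex in $g$.*

*(b) $p(X)$ is the fixed point of $g\mapsto R\big(\sum_i\phi(x_i,g),g\big)$, where $R$ and the $\mathbb R^m$-valued map $\phi$ are continuous, and for each $X$ this update is a Euclidean contraction of $[0,1]^m$.*

*Proof.* In both cases $p$ is invariant, and it is continuous by uniqueness and compactness. We verify Definition 1. Let $g\ne p(X)$.

In (a), take $\phi=\nabla_g\mathcal E$ and put $v=\Phi(X,g)$. Whether $g$ is a minimizer depends only on $g$ and the gradient at $g$. So $g$ is not the minimizer for any $X'$ with $\Phi(X',g)=v$. By convexity, all such $p(X')$ lie in the open half-space $\{y:\langle v,y-g\rangle<0\}$.

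In (b), put $g^+=R(\Phi(X,g),g)$, so that $g^+\ne g$. If $\Phi(X',g)=\Phi(X,g)$, then $p(X')$ lies in the half-space $\{y:\|y-g^+\|_2\le\|y-g\|_2\}$.

Neither half-space contains $g$. The proof of Theorem 1(i) now applies. ∎

Case (a) is the convex case of equilibrium aggregation (Bartunov et al., 2022). In both cases, $2\log_2(nk/m)+1$ transmission layers of rank $36m$ suffice *for every accuracy*. The number of layers in an unrolled solver, by contrast, generally grows as the error tends to zero.

**Exact representation.** The collapse occurs only in the closure of the model class. For exact representation, the cost of losing a round is linear in $nk$ for every fixed $r$.

**Proposition 2.** *In (9), replace the $\ell_a$ by the Lagrange basis polynomials for the nodes $\xi_a$. If a map (6) with $r$ rounds of dimension $W$ outputs $p_{r+1}$ exactly at every element, then $rW\ge M$.*

*Proof.* We use two facts about a nonempty compact metric space $Y$ (Hurewicz & Wallman, 1941). Every continuous map $Y\to\mathbb R^W$ has a fiber of covering dimension at least $\dim Y-W$. If $\dim Y\ge1$, then $Y$ has a connected subset with more than one point.

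Suppose $rW<M$. For $t=0,\dots,r$ we fix $f_1,\dots,f_t$ and choose compact sets $Y_j$, $j>t$, on whose product $\tau_1,\dots,\tau_t$ are constant. We require that $p_{t+1}$ take infinitely many values on $Y_{t+1}$, and that $\dim Y_j\ge M-tW$ for $j\ge t+2$. Full cubes work at $t=0$.

To pass to $t+1\le r$, replace each $Y_j$ with $j\ge t+2$ by a fiber of its contribution to round $t+1$, of dimension at least $M-(t+1)W\ge1$. Now $Y_{t+2}$ contains a connected set with two distinct tables. Their interpolating polynomials agree at only finitely many points. Fix $f_{t+1}\in Y_{t+1}$ so that $p_{t+1}$ avoids these points. Then $p_{t+2}$ is nonconstant on a connected set, and so takes infinitely many values.

At $t=r$, the transcript and $f_1$ are constant but $p_{r+1}$ is not. This contradicts (6). ∎

Proposition 1 approximates this same function to every accuracy with rounds of dimension $O_r\big((nk)^{1/\lceil r/2\rceil}\big)$.

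## 5 Conclusions

We have determined the worst-case cost of reducing an equivariant set network to $r$ transmission layers. For each fixed $r$, the rank grows by a factor of order $(nk)^{1/\lceil r/2\rceil}$. A single layer, although universal, can need rank of order $nk$ to imitate two scalar transmissions. Logarithmically many layers can imitate any network, each with rank proportional to that network's total rank.

Like the width bound of Segol & Lipman, our upper bound counts real features. It does not control the depth, the weights or the numerical precision of the element-wise MLPs, and the classical pointer chasing bounds rule out its analogue for messages of few bits. The lower bound is tight for targets of bounded total rank $m\ge r+1$. For $r\ge3$, we leave open whether the factor $m^{1-1/\lceil r/2\rceil}$ is optimal when $m$ grows with $n$.
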